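# Beyond the Single Run: The Legal Outputs of a Floating-Point Sum on Many Random Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel specification that leaves the reduction order open admits many outputs. An oracle that accepts them all misses every fault that lands among them. We determine this legal set, up to a constant dilation, for a round-to-nearest sum of $n$ terms tested on $m$ random inputs. We assume that the terms are i.i.d. in $[0,1]$, with fixed positive mean and uniformly random low-order bits; uniform inputs qualify. We also assume that $n$ is large and $nu$ is small, where $u$ is the unit roundoff.

Let $\mathcal Q$ be the intersection of $[-1,1]^m$ with the Euclidean ball of radius $\sqrt{\ln n}$. For $m\le cn$, with high probability, the error vector of every summation tree lies in $Cun^2\mathcal Q$. Conversely, every floating-point vector whose error lies in $cun^2\mathcal Q$ is produced bit for bit, on all $m$ inputs, by a single tree. The linear range of $m$ is optimal. In this range, an oracle that must accept every tree on its test suite has relative detection threshold $\Theta\big(nu\min\{1,\sqrt{(\ln n)/m}\}\big)$ at best, and a two-norm check attains it.

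## 1 Introduction

Correct implementations of a floating-point sum disagree because they add in different orders. A test oracle must allow for this freedom and still reject faults. Shi's numoracle [1] specifies a kernel by a class of implementations in which every reduction tree is allowed. It calls their outputs on an input the *legal set*, and it derives worst-case and probabilistic acceptance regions for them.

Shi observes that an oracle accepting the whole legal set cannot see a fault whose output is legal. That paper does not determine the legal set, so it does not decide whether a better oracle could catch the faults that numoracle misses. It also raises the possibility of pooling evidence across runs and leaves it to future work.

Pooling looks promising because a kernel uses the same tree on every test. An order that happens to explain one suspicious output should be unlikely to explain the next. We show how slowly this advantage appears. For bounded nonnegative i.i.d. inputs with random low-order bits, large $n$ and small $nu$ (Section 3.2), our contributions are:

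- *Legal set.* For up to $cn$ tests, we enclose the jointly legal outputs between two constant dilates of one convex body. Every floating-point vector in the inner body is attained exactly (Theorem 1). This fails at $2n$ tests.
- *Multi-run limit.* In that range, we find the optimal detection threshold, up to constants, for oracles that accept every tree on their test suite. The first $\ln n$ tests improve it by at most a constant factor (Corollary 1).
- *Limits of numoracle.* On up to $cn$ tests, with failure parameter at least $n^{-10}$, every output that its probabilistic mode accepts is legal (Corollary 2). When $nu\to0$ and $m=o(\log n)$, its worst-case bound can shrink by at most a factor $6+o(1)$ on typical inputs (Proposition 2).

Prior work bounds the error of a given tree [2–5] and exhibits orders that change particular results [8, 9]. We characterize what one order can produce on many typical inputs simultaneously. The proofs concern actual round-to-nearest arithmetic and use no probabilistic model of rounding errors.

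## 2 Background and Motivation

Let $S_j$ be the exact sum of the $j$th of $m$ rows, each holding $n$ nonnegative terms. Without underflow, the accumulation rule and bound check of [1] give the per-row radii

$$
B^{\rm fix}_j=n\,u\,e^{nu}S_j,\qquad
B_j=\min\{n,\lambda\sqrt n\}\,u\,e^{nu}S_j,\qquad
\lambda=\sqrt{2\ln(8m/\delta)}. \tag{1}
$$

The *fixed-input* radius $B^{\rm fix}_j$ covers every tree on every input. The default radius $B_j$ has false-alarm probability at most $\delta$ in a model with conditionally mean-zero rounding errors.

An upper bound on the legal set leaves three ways to improve an oracle. Large errors might require rare inputs. The legal set might have holes that an exact membership test could exploit. Finally, outputs that are legal row by row might need different trees. We quantify all three possibilities.

## 3 Problem Formulation

### 3.1 Test Suites, Legal Sets and Oracles

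Let $\mathbb F$ be the set of floating-point numbers. A *test suite* is a matrix $X\in\mathbb F^{m\times n}$ whose rows are the test inputs. Rows may belong to one kernel call or to several. Write $X_i$ for column $i$ and $S=\sum_iX_i\in\mathbb R^m$ for the exact results.

A *tree* $T$ is a full binary tree with leaves labeled $1,\dots,n$. There are $(2n-3)!!\le(2n)^n$ trees. Evaluating the same tree on every row, with one rounded addition per internal node, gives $T(X)\in\mathbb F^m$.

**Definition 1 (Joint legal set).** $L(X)=\{T(X):T\text{ is a tree}\}$.

This is the legal set of [1] for kernels that apply one fixed tree to every row. An *oracle* maps $X$ and an output $o\in\mathbb F^m$ to *pass* or *fail*. It may pool rows and use unlimited computation.

**Definition 2 (Uniform soundness).** An oracle is *uniformly $\delta$-sound* if, with probability at least $1-\delta$ over $X$, it passes every element of $L(X)$.

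An oracle that never raises a false alarm, such as numoracle's fixed-input mode, is uniformly $0$-sound. Uniform soundness is also the guarantee needed when seeds are frozen and the suite must accept any legal kernel written later.

### 3.2 Arithmetic and Input Assumptions

- **H1** *(Arithmetic.)* $\mathbb F$ is a binary format with $p$ significand bits and $u=2^{-p}$. Rounding, written $\mathrm{fl}$, is to nearest with ties to even. There is no overflow or underflow.
- **H2** *(Inputs.)* The entries of $X$ lie in $\mathbb F\cap[0,1]$. They come from i.i.d. reals $Y_{ji}\in[0,1]$ of mean $\mu>0$ by a fixed rounding with $|X_{ji}-Y_{ji}|\le u$. For some power of two $b\in[2nu,1]$, the residue $Y_{ji}\bmod b$ is uniform.
- **H3** *(Size.)* $n\ge C$ and $nu\le c$.

Throughout, $c$ and $C$ denote small and large positive constants. They depend only on $\mu$ and may change between occurrences.

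The uniform law on $[0,1]$ satisfies H2. So does any law on $[0,1-b]$ after adding independent uniform noise of width $b$, which can be of order $nu$.

We write $\|\cdot\|$ for the Euclidean norm and put

$$
\mathcal Q=\{w\in\mathbb R^m:\ \|w\|_\infty\le1,\ \|w\|\le\sqrt{\ln n}\}.
$$

This body contains the Euclidean unit ball. *With high probability* (w.h.p.) means with probability at least $1-e^{-c\sqrt n}$.

## 4 The Construction

### 4.1 Overview

While an accumulator stays between consecutive powers of two, it rounds each addend to a fixed grid. Adding two inputs together before they reach the accumulator can change that rounding. The choice of which inputs to combine therefore moves the output by an integer vector of grid steps.

Our tree has two subtrees. One chooses a matching of inputs to get near the target. The other can realize every small integer correction exactly.

### 4.2 Accumulators and Groups

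Let $P$ be the power of two in $(\mu n/32,\mu n/16]$. Set

$$
h=2Pu,\qquad N=P/32,\qquad \eta=10/P .
$$

The spacing of $\mathbb F$ in $[P,2P)$ is $h$, which divides $b$. A *base* is a balanced sum of $\lceil 5P/(4\mu)\rceil$ columns. It initializes an accumulator.

A *group* $g$ is a set of at most five columns. To *feed* $g$, we sum it from left to right and add the result to the accumulator. With $[\cdot]$ denoting the coordinatewise nearest integer, put

$$
y_g=\sum_{i\in g}Y_i/h,\qquad \psi_g=[y_g]-y_g .
$$

By H2, $\psi_g$ is uniform on $[-\frac12,\frac12]^m$. Call $g$ *clean in row $j$* if $|\psi_{g,j}|<\frac12-\eta$, and *clean* if this holds in every row. Feeding a clean group adds exactly $h[y_g]$ (Appendix A).

### 4.3 Batches and Switches

A *batch* consists of $N$ left and $N$ right columns. A matching between its two sides specifies pairs to feed.

A *switch* consists of five columns, which we feed either as one group or as five singletons. It is *clean* if all six of these groups are clean. Its two settings then differ by $hv$, where $v=[\sum_i\psi_{\{i\}}]$.

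Let $\beta_r$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. The integer nearest to a sum of $r-1$ such variables equals $k$ with probability $\beta_r(k)$. Apart from the cleanliness restriction, $v$ therefore has law

$$
q(v)=\prod_j\beta_6(v_j).
$$

We use five columns because $\beta_6=\beta_3*\beta_3$, and $\beta_3$ is smooth enough to transfer Gaussian isoperimetry to the integer lattice.

## 5 The Legal Set and the Multi-Run Limit

### 5.1 The Legal Set

**Theorem 1 (Joint legal set).** *Assume H1–H3 and $1\le m\le cn$. With high probability,*

$$
\mathbb F^m\cap\big(S+c\,un^2\mathcal Q\big)\ \subseteq\ L(X)\ \subseteq\ S+C\,un^2\mathcal Q .
$$

*The outer inclusion alone holds with probability at least $1-e^{-n}$.*

The proof (Appendix A) obtains the outer inclusion from Lemma 1 and a union bound over trees. For the inner inclusion, Lemma 2 approaches the target. Lemmas 3 and 4 show that two batches and $N$ switches leave no holes near the origin, which gives the exact correction of Lemma 5.

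**Lemma 1 (One tree).** *Assume H1–H3, and fix a tree $T$ and a row. There is a function $Z$ of that row of $Y$ such that the row's error is at most $(13+|Z|)\,un^{3/2}$ in magnitude and $\Pr[|Z|>s]\le2e^{-s^2/2}$ for all $s>0$.*

Lemmas 2–5 assume H1–H3 and $m=\lfloor\varepsilon N\rfloor$, where $\varepsilon$ is a sufficiently small absolute constant.

**Lemma 2 (Steering).** *W.h.p. a batch has the following property. For every $x\in(N/1280)\mathcal Q$, some matching $M$ of clean pairs satisfies $\|x-\sum_{e\in M}\psi_e\|\le\sqrt{2Nm}$.*

**Lemma 3 (Dense increments).** *Let $s=[\sum_iY_i/h]$, summed over a batch. W.h.p., for every initial accumulator in $(\mathbb F\cap[P,1.4P])^m$, there is a set $G\subset\mathbb Z^m$ such that:*

1. *$|G|\ge(\sqrt N/1024)^m$;*
2. *its elements are congruent modulo 2 and have norm at most $6\sqrt{Nm}$;*
3. *for each $t\in G$, feeding some perfect matching adds exactly $h(s+t)$.*

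Let $\varphi$ be the density of the centered Gaussian on $\mathbb R^m$ with covariance $NI$. Define a probability measure $\gamma$ on $\mathbb Z^m$ by

$$
\kappa(z,t)=\prod_j\beta_3(z_j-t_j),\qquad \gamma(t)=\int\varphi(z)\kappa(z,t)\,dz .
$$

**Lemma 4 (Expansion).** *There is an absolute constant $c_0>0$, independent of $\varepsilon$, with the following property. Let $v_1,\dots,v_N$ be independent integer vectors whose laws are pointwise at least $q/2$, and let $\Sigma$ be their set of subset sums. If a fixed set $G$ has $\gamma(G)\ge e^{-c_0N}$, then w.h.p. $\gamma(G+\Sigma)>1-e^{-c_0N}$.*

**Lemma 5 (Exact correction).** *Reserve one base, two batches and $N$ switches. W.h.p. there are a subset $I$ of their columns and a vector $a^*$ such that*

$$
\Big\|a^*-\sum_{i\in I}X_i\Big\|\le2h\sqrt{Nm}
$$

*and, for every $x\in\mathbb Z^m$ with $\|x\|\le2\sqrt{Nm}$, some tree on $I$ computes $a^*+hx$.*

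### 5.2 Tightness

The inner inclusion cannot extend beyond linearly many tests.

**Proposition 1 (Optimal range).** *Assume H1–H3 and fix any $c>0$. For large $n$ and $m=2n$, the inner inclusion of Theorem 1 fails on every suite.*

*Proof.* The body contains a cube of half-width $cun^{3/2}\sqrt{(\ln n)/2}$. Floating-point numbers in $[0,2n]$ are at most $4un$ apart. The cube therefore contains $(\Omega(n\ln n))^n$ floating-point vectors, which exceeds the number of trees. ∎

For few tests, a direct construction gives an explicit constant.

**Proposition 2 (Factor six).** *Assume H1 and H2 with $\mu$ fixed, and let $n\to\infty$, $nu\to0$ and $m=o(\log n)$. With probability tending to one, some tree satisfies $T(X)_j-S_j\ge(\frac16-o(1))B_j^{\rm fix}$ in every row.*

### 5.3 Multi-Run Detection Limits

Define

$$
r(m)=un^2\min\{1,\sqrt{(\ln n)/m}\}.
$$

Since $S_j=\Theta(n)$ w.h.p., the corresponding relative error is of order $r(m)/n$.

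**Corollary 1 (Multi-run limit).** *Assume H1–H3 and $m\le cn$.*

1. *With probability at least $1-\delta-e^{-c\sqrt n}$, a uniformly $\delta$-sound oracle passes every $o\in\mathbb F^m$ with $\|o-S\|_\infty\le c\,r(m)$.*
2. *The check $o\in S+Cun^2\mathcal Q$ is uniformly $e^{-n}$-sound. It rejects every output whose root-mean-square error exceeds $C\,r(m)$.*

*Proof.* The body $un^2\mathcal Q$ contains the cube of half-width $r(m)$, and each of its points has root mean square at most $r(m)$. Apply Theorem 1. ∎

Part 1 holds for all outputs at once, so it places no restriction on how a fault arises. For example, a balanced sum that truncates every addition has error $O(un\log n)$. It escapes for all $m\le cn$. A balanced sum that drops one term, as after a tail-mask error, escapes whenever also $r(m)\ge C$.

**Corollary 2 (The default region of numoracle).** *Assume H1–H3, $m\le cn$ and $n^{-10}\le\delta<1$. W.h.p., every $o\in\mathbb F^m$ with $|o_j-S_j|\le B_j$ for all $j$ belongs to $L(X)$. Moreover, a single tree has error at least $2B_j$ in every row.*

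*Proof.* By (1), $3B_j\le Cun^{3/2}\sqrt{\ln n}$. For small enough $m/n$, the box with these half-widths lies in the inner body of Theorem 1. Each interval $[S_j+2B_j,S_j+3B_j]$ contains a floating-point number, because $B_j\ge\sqrt n\,uS_j$. ∎

Thus no further check can reject an output accepted by (1) without also rejecting a legal kernel on that suite. This is consistent with the soundness theorem of [1], which is conditional on its rounding model. By Lemma 1, a tree fixed before the inputs are drawn does obey a bound of the same order.

## 6 Discussion

**Order of quantifiers.** The imitating tree depends on the suite and the target. Once chosen, it is an ordinary straight-line kernel. Our lower bounds do not apply to an oracle that only protects kernels chosen independently of its inputs.

**Inputs and constants.** H2 requires random bits at the accumulator's precision. It excludes centered Gaussian data and narrow inputs accumulated in a much wider format. Theorem 1 is asymptotic and its constants are not optimized, so it makes no numerical claim about the kernels evaluated in [1].

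**Ways around the limit.** Our trees have linear depth, so a precision plan that bounds depth excludes them. Specially constructed inputs can also reveal a tree [10]. The joint legal set of bounded-depth trees remains open.

## 7 Related Work

**Roundoff analysis.** Classical bounds cover every order [2]. Probabilistic analyses obtain square-root growth for a given order under models of the rounding errors [3, 4]. Sao et al. [5] compute tree-dependent second moments, and Brower et al. [6] compare worst-order and average-order variances under an independence model. These results do not determine which output vectors are attained.

**Oracles and adversarial orders.** The legal set, the single-run limit and the pooling question come from Shi [1]. Mandarapu and Kunkunuru [7] derive testability boundaries for SQL aggregates from error upper bounds. Szász et al. [8] and Shanmugavelu et al. [9] use evaluation order to defeat neural-network verification and robustness assessments. We know of no earlier result giving exact attainment of all nearby targets on a growing number of random inputs.

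**Random subset sums.** Tracking the measure of a reachable set as random summands arrive is Lueker's idea [11]. Multidimensional and lattice versions appear in [12, 13], and Altschuler and Niles-Weed [14] obtain constant discrepancy with order $m\log m$ columns. A binary choice supplies one bit per column. Our matchings supply order $\log n$ bits per column, which permits $m$ linear in $n$.

**Proof techniques.** Cube–ball intersections are familiar from random sums and random polytopes [15, 16], and Lemma 2 follows their lower-tail and net strategy. Its rounding step is a standard contention-resolution device [17]. The one-step estimate in Lemma 4 adapts the conductance argument of Lovász and Simonovits [18], in the Gaussian-profile form of Andrieu et al. [19].

## 8 Conclusion

Under H1–H3, the freedom to choose one summation tree suffices to prescribe every output bit on linearly many random tests, within a region determined up to a constant factor. On those tests, a bound on the largest error together with a bound on the Euclidean error is an optimal uniformly sound oracle, up to that factor. Larger gains require a narrower implementation class, different or more numerous tests, or a weaker soundness requirement.

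## A Proofs

**Setting.** Rounding is monotone and the integers up to $n$ are representable. Hence a node with $k$ leaves has value in $[0,k]$, and its addition errs by at most $uk$. In each row, any tree errs by at most $un^2$, and a balanced tree by at most $un\lceil\log_2n\rceil=O(h\log n)$. Replacing $X$ by $Y$ changes any exact partial sum by at most $un=O(h)$.

By Hoeffding's inequality, w.h.p. every row has $S_j\ge\mu n/2\ge8P$, and each of the two bases we use lies in $[1.2P,1.3P]^m$. We work on this event. Feeding $k$ columns raises an accumulator by between $0$ and $k$. Each accumulator receives at most $9N<0.3P$ columns, so it stays in $[P,2P)$. Its additions therefore round to the nearest multiple of $h$, with ties to an even multiple.

The computed sum of a group differs from $hy_g$ by at most $(5+2+3+4+5)u<\eta h$ in each row. This gives three facts about feeding $g$:

- In a clean row, the increment is $h[y_g]_j$.
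- In any other row, it differs from this by at most $h$. A given row is unclean with probability $2\eta<1/N$.
- The increment depends on the accumulator $a$ only through the parity of $a/h$.

View the pairs of a batch as edges of a bipartite graph. The vectors $\psi_e$ along any forest are independent. Indeed, a leaf column makes its edge's residue uniform conditionally on all other columns, and we can remove that edge and repeat.

**Tail bound.** Suppose $W\in\mathbb R^m$ has independent coordinates with $\Pr[|W_j|>s\sigma]\le2e^{-s^2/2}$. Integrating the tail gives $\mathbb E\exp(W_j^2/4\sigma^2)\le3$. By Markov's inequality,

$$
\Pr\big[\|W\|^2>4\sigma^2(2m+\tau)\big]\le e^{-\tau}. \tag{2}
$$

If each coordinate sums at most $N$ independent centered variables in $[-\frac12,\frac12]$, Hoeffding's inequality allows $4\sigma^2=N$.

### Proof of Lemma 1

The total error is the sum of the errors at the internal nodes. Call a node *small* if it has at most $\sqrt n$ leaves and *large* otherwise. Small nodes contribute at most $un^{3/2}$.

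Minimal large nodes have disjoint leaf sets, so there are fewer than $\sqrt n$ of them. Consequently, fewer than $2\sqrt n$ large nodes have zero or two large children. They contribute at most $2un^{3/2}$. Call the remaining large nodes *links*. They form fewer than $2\sqrt n$ maximal chains.

At a link, let $a$ and $g$ be the values of the large and small child. For $a>0$, the spacing $\mathrm{ulp}(a)=2u\,2^{\lfloor\log_2a\rfloor}$ is at most $2un$ and divides $b$. Let $\rho_a$ round to the nearest multiple of $\mathrm{ulp}(a)$, with ties to even. Put $\xi=\rho_a(a+g)-a-g$, or $\xi=0$ if $a=0$.

The true error equals $\xi$ unless $a+g$ has a larger exponent than $a$. In that case they differ by at most $\mathrm{ulp}(a+g)$. Values do not decrease along a chain, so each exponent is entered in this way at most once. The differences thus total at most $4un$ per chain and $8un^{3/2}$ overall.

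First reveal all leaves outside the small children of links. Then process the links from the bottom up, revealing each small child at its turn. At that time $a$ is known and the small child is independent of the past.

Suppose that child has $k$ leaves, and let $\tilde g$ be the sum of their $Y$-values. Then $|g-\tilde g|\le uk^2$, and $\tilde g$ is uniform modulo $\mathrm{ulp}(a)$. Hence $\mathbb E\rho_a(z+\tilde g)=z+\mathbb E\tilde g$ for every fixed $z$. Take $z=a\pm uk^2$ and use the monotonicity of $\rho_a$ to get

$$
|\mathbb E[\xi\mid\text{past}]|\le2uk^2 .
$$

The small children are disjoint and have $k\le\sqrt n$, so these means total at most $2un^{3/2}$.

What remains is a martingale with at most $n$ increments, each in a conditional range of length at most $2un$. Let $Z$ be its final value divided by $un^{3/2}$. The Azuma–Hoeffding inequality gives the stated tail, and $1+2+8+2=13$. ∎

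### Proof of Lemma 2

Let $\mathcal E$ be the set of sums $\sum_{e\in M}\psi_e$ over matchings of clean pairs. Put

$$
H(\theta)=\max_{x\in\mathcal E}\langle\theta,x\rangle,\qquad
\|\theta\|_*=\max_{w\in\mathcal Q}\langle\theta,w\rangle\ge\|\theta\| .
$$

*One pair.* Fix $\theta$ with $\|\theta\|_*=1$, and choose $w\in\mathcal Q$ with $\langle\theta,w\rangle=1$. A pair is clean with probability at least $1-m/N\ge\frac12$. Conditionally on this, its vector $\psi$ is uniform on a centered cube of half-width at least $2/5$. Under the conditional law, set

$$
Z=\langle\theta,\psi\rangle,\qquad \Lambda=\prod_j\big(1+\tfrac12w_j\operatorname{sgn}\psi_j\big)\ge0 .
$$

Then $\mathbb E\Lambda=1$, $\mathbb E\Lambda^2\le e^{\|w\|^2/4}\le n^{1/4}$, $\mathbb EZ^4\le1$ and $\mathbb EZ\Lambda\ge1/10$. Hölder's inequality gives

$$
\tfrac1{20}\le\mathbb E\big[Z\Lambda\mathbf 1_{Z\ge1/20}\big]\le n^{1/8}\Pr[Z\ge\tfrac1{20}]^{1/4}.
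$$

So a pair is clean with $Z\ge1/20$ with probability at least $\frac12\,20^{-4}n^{-1/2}$. For large $n$ this exceeds $1/(4N)$. Fix a set $\Omega$ of such vectors $\psi$ having probability exactly $1/(4N)$.

*One direction.* Consider the graph of pairs with $\psi_e\in\Omega$. By pairwise independence, its expected number of isolated edges is at least

$$
N^2\cdot\frac1{4N}\Big(1-\frac{2N}{4N}\Big)=\frac N8.
$$

Changing one of the $2N$ columns changes its matching number by at most one. By McDiarmid's inequality, it has a matching of size at least $N/16$ except with probability $e^{-N/256}$. In that case $H(\theta)\ge N/320$.

*All directions.* There are at most $n^N$ matchings. Apply (2) to each with $\tau=N\ln n+N$. Except with probability $e^{-N}$, this gives $\mathcal E\subseteq2N\mathcal Q$, so $H$ is $2N$-Lipschitz for $\|\cdot\|_*$.

The unit sphere of this norm has a $1/1280$-net of size at most $2561^m\le e^{N/512}$. A union bound over the net shows that w.h.p. $H(\theta)\ge(N/640)\|\theta\|_*$ for all $\theta$. By separation, $\operatorname{conv}\mathcal E\supseteq(N/640)\mathcal Q$.

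*Rounding.* Now fix the inputs. For $x\in(N/1280)\mathcal Q$, write $2x=\sum_{i,k}f_{ik}\psi_{\{i,k\}}$. Here $f\ge0$ is supported on clean pairs and has row and column sums at most one. Independently, let each left column $i$ propose to at most one right column, choosing $k$ with probability

$$
\frac{f_{ik}}{2-\sum_{i'<i}f_{i'k}}\le f_{ik}.
$$

Each right column accepts its first proposal. By telescoping, the probability that $k$ has no proposal before $i$ is $1-\frac12\sum_{i'<i}f_{i'k}$. Thus $\{i,k\}$ is accepted with probability $f_{ik}/2$, and the sum $V$ of the accepted vectors has mean $x$.

Changing one proposal affects at most two right columns, and so changes $V$ by at most $2\sqrt m$ in norm. The Efron–Stein inequality, summed over coordinates, gives $\mathbb E\|V-x\|^2\le2Nm$. Some outcome meets this bound. ∎

### Proof of Lemma 3

For a perfect matching $\pi$, let

$$
V_\pi=\sum_{e\in\pi}[y_e]=\sum_iY_i/h+\sum_{e\in\pi}\psi_e .
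$$

Call $\pi$ *typical* if $\|\sum_{e\in\pi}\psi_e\|^2\le3Nm$ and at most $3m$ of its pair–row incidences are unclean. The first condition fails with probability at most $e^{-m}$ by (2). So does the second, by a Chernoff bound for a binomial variable of mean at most $m$. Except with probability $4e^{-m}$, at least half of all perfect matchings are typical.

*Collisions.* Suppose $\pi$ and $\pi'$ differ at $d\ge N/2$ left columns, and consider one row. Their symmetric difference consists of disjoint cycles of lengths $2l$, with $l\ge2$ and $\sum l=d$. These cycles contribute independently to $V_\pi-V_{\pi'}$.

A cycle contributes the alternating sum of its $\psi_e$, which is an integer. Deleting one edge leaves $2l-1$ independent uniform variables, and the contribution is almost surely the integer nearest to their signed sum. Its law is therefore $\beta_{2l}$ restricted to $\mathbb Z$.

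Write $\operatorname{sinc}x=(\sin x)/x$. For $|\omega|\le\pi$, Poisson summation gives the characteristic function of this law as

$$
0\le\sum_{k\in\mathbb Z}\operatorname{sinc}^{2l}(\omega/2+k\pi)\le\operatorname{sinc}^{2l-2}(\omega/2)\le e^{-l\omega^2/24}.
$$

The middle inequality holds because $\sum_k\operatorname{sinc}^2(\omega/2+k\pi)=1$ and the term $k=0$ is the largest. The last uses $\operatorname{sinc}x\le e^{-x^2/6}$ for $|x|\le\pi/2$, and $2l-2\ge l$.

Fourier inversion now bounds the probability of a collision in one row by $\sqrt{6/(\pi d)}\le2/\sqrt N$. The rows are independent.

Two uniformly random perfect matchings share at least $N/2$ edges with probability at most $1/(N/2)!\le(2/\sqrt N)^m$. The expected fraction of ordered pairs with $V_\pi=V_{\pi'}$ is thus at most $2(2/\sqrt N)^m$. Except with probability $2^{1-m}$, the actual fraction is at most $(4/\sqrt N)^m$. By Cauchy–Schwarz, typical matchings then yield at least $\frac14(\sqrt N/4)^m$ distinct vectors $V_\pi$.

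*Actual increments.* From any permitted initial accumulator, a typical matching adds $h(V_\pi+z)$ for an integer vector $z$ with $\|z\|_1\le3m$. There are at most $2^m\binom{4m}m\le2^{5m}$ such vectors. Keeping the most frequent parity class of increments costs another factor $2^m$.

At least $\frac14(\sqrt N/256)^m\ge(\sqrt N/1024)^m$ increments $h(s+t)$ remain. Each has

$$
\|t\|\le\sqrt{3Nm}+3m+\tfrac12\sqrt m\le6\sqrt{Nm}.\qquad∎
$$

### Proof of Lemma 4

We use only that $m\le N/16$ and $N$ is large. All constants in this proof are absolute. Put $J(a)=a\sqrt{\ln(1/a)}$, which increases on $(0,\frac12]$.

We need the following form of Gaussian isoperimetry [20; see also 19]. If two Borel sets at distance at least $d$ each have $\varphi$-measure at least $s\in(0,\frac12]$, then the complement of their union has measure at least $c\,d\,J(s)/\sqrt N$.

*The spline kernel.* For $|z|\le\frac12$, the values of $\beta_3(z-t)$ at $t=-1,0,1$ are

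$$
\tfrac12(\tfrac12-z)^2,\qquad \tfrac34-z^2,\qquad \tfrac12(\tfrac12+z)^2,
$$

and its other integer values are zero. They form a probability distribution with mean $z$, variance $\frac14$ and Fisher information $\sum_t\beta_3'(z-t)^2/\beta_3(z-t)\le6$. By integer translation, these properties hold for all $z$.

Draw $z$ with density $\varphi$. Given $z$, draw $t,t'$ independently from $\kappa(z,\cdot)$. Both have law $\gamma$.

For $A\subseteq\mathbb Z^m$, let $F(z)=\Pr[t\in A\mid z]$. Its derivative in a unit direction $\theta$ is the conditional covariance of $\mathbf 1_A(t)$ with $\sum_j\theta_j(\beta_3'/\beta_3)(z_j-t_j)$. The summands are independent and centered, so the derivative has magnitude at most $\sqrt6/2$. In particular, $F$ is 2-Lipschitz.

*Comparing the weights.* Let $w$ have independent coordinates of density $\beta_3$. For each $x\in\mathbb Z^m$, Jensen's inequality gives

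$$
\gamma(x)=\mathbb E\varphi(x+w)\ge e^{-m/(8N)}\varphi(x)\ge\tfrac12\varphi(x). \tag{3}
$$

Call $t$ *good* if $\varphi(z)\le K\gamma(t)$, where $K=32e^6$. We claim that it is good with conditional probability at least $7/8$ in two situations.

(i) *Given $z$ with $\|z\|\le N$.* By (3),

$$
\varphi(z)/\gamma(t)\le2\exp\big(\langle z,t-z\rangle/N+9m/(8N)\big).
$$

The first term in the exponent has mean zero and variance at most $\frac14$. Chebyshev's inequality gives the claim.

(ii) *Given $t=x$ with $\|x\|\le2N$.* The conditional mean of $\varphi(z)/\gamma(x)$ is

$$
\frac{\mathbb E\varphi(x+w)^2}{\gamma(x)^2}\le4\,\mathbb Ee^{-2\langle x,w\rangle/N}\le4e^6 .
$$

The last step applies Hoeffding's lemma to the three uniform variables in each $w_j$. Markov's inequality gives the claim.

Note also that $\|z\|\le N$ implies $\|t\|\le2N$, and that $\Pr[\|z\|>N]\le e^{-N/8}$ by (2).

*One step.* Suppose $a=\min\{\gamma(A),1-\gamma(A)\}\ge e^{-N/10}$. We show that

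$$
\Gamma(A):=\sum_{x\in A,\ x'\notin A}q(x'-x)\min\{\gamma(x),\gamma(x')\}\ \ge\ c\,J(a)/\sqrt N. \tag{4}
$$

Since $q$ is even, complementing $A$ preserves $\Gamma$. We may therefore assume $\gamma(A)=a$.

Let $U=\{F\ge\frac34\}$. Let $E$ be the event that $t\in A$, $t$ is good, $z\notin U$ and $\|z\|\le N$. The identity $\beta_6=\beta_3*\beta_3$ gives $q(x'-x)=\int\kappa(z,x)\kappa(z,x')\,dz$. Together with (i), it yields

$$
\Gamma(A)\ge\frac1K\Pr[t\in A,\ t'\notin A,\ \text{both good}]\ge\frac{\Pr[E]}{8K}.
$$

If $\Pr[z\in U]\le a/2$, then (ii) gives

$$
\Pr[E]\ge a-a/8-a/2-e^{-N/8}\ge a/4.
$$

This proves (4) in this case, because $J(a)/\sqrt N\le a$.

Otherwise, consider $V=\{F\le\frac58\}$. Since $\mathbb EF=a\le\frac12$, Markov's inequality gives $\Pr[z\in V]\ge\frac15$. Thus $U$ and $V$ both have measure at least $2a/5$, and their distance is at least $1/16$. Isoperimetry gives $\Pr[z\notin U\cup V]\ge cJ(a)/\sqrt N$.

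Discarding $\|z\|>N$ loses only $e^{-N/8}=o(J(a)/\sqrt N)$. For each remaining $z$, the event $E$ has conditional probability at least $\frac58-\frac18$ by (i). This completes (4).

For a fixed shift $v$, the sum of $\min\{\gamma(x),\gamma(x+v)\}$ over $x\in A$ with $x+v\notin A$ is at most both $a$ and $\gamma((A+v)\setminus A)$. Hence

$$
\mathbb E\min\{a,\ \gamma((A+v_i)\setminus A)\}\ge\tfrac12\Gamma(A). \tag{5}
$$

*Iteration.* Put $A_0=G$, $A_i=A_{i-1}\cup(A_{i-1}+v_i)$ and $\alpha_i=\gamma(A_i)$. Then $A_N=G+\Sigma$. Write $\bar\alpha=\min\{\alpha,1-\alpha\}$ and $\ell=c_0N$, with $c_0\le1/10$. While $\alpha_{i-1}\le1-e^{-\ell}$, define

$$
D_i=\frac{\min\{\alpha_i-\alpha_{i-1},\ \bar\alpha_{i-1}\}}{2J(\bar\alpha_{i-1})}\in[0,1],
$$

and afterwards put $D_i=1$. By (4) and (5), $\mathbb E[D_i\mid\text{past}]\ge c_1/\sqrt N$ for an absolute $c_1>0$. Since $e^{-D}\le1-D/2$ on $[0,1]$,

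$$
\mathbb E\exp\Big(-\sum_iD_i\Big)\le e^{-c_1\sqrt N/2}.
$$

For $x\in[\alpha,\alpha+\bar\alpha]$ we have $\bar x\le2\bar\alpha$, and so $J(\bar x)\le2J(\bar\alpha)$. On the event $\alpha_N\le1-e^{-\ell}$, it follows that

$$
\sum_iD_i\le\int_{e^{-\ell}}^{1-e^{-\ell}}\frac{dx}{J(\bar x)}\le4\sqrt\ell .
$$

Choose $c_0$ with $4\sqrt{c_0}\le c_1/4$. By Markov's inequality, this event has probability at most $e^{-c_1\sqrt N/4}$. ∎

### Proof of Lemma 5

Let $a_0$ be the value of the base. Lemma 3, applied to the first batch, gives $s$ and $G$.

All values $a_0+h(s+t)$ with $t\in G$ have the same parity in units of $h$. Each matching of the second batch therefore adds the same increment to all of them. A second application of Lemma 3 gives $s'$ and $G'$ such that every value in $a_0+h(s+s'+G+G')$ is attained.

Next feed the clean switches. Let $I$ consist of the base, the two batches and these switches. Define

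$$
a^*=a_0+h\Big(s+s'+\sum_{g\text{ a clean switch}}[y_g]\Big).
$$

Conditionally on which switches are clean, the coordinates $\psi_{g,j}$ of the clean switches are independent and symmetric. By (2), their vector sum has norm at most $\sqrt{3Nm}$ w.h.p. All other contributions to $a^*-\sum_{i\in I}X_i$ are $O(h\log n)$ per row. This proves the bound on $a^*$.

Let $v_i$ be the difference vector of switch $i$ if it is clean, and zero otherwise. In one row, some of its six groups is unclean with probability at most $6/N$. The nonzero values of $\beta_6$ on $\mathbb Z$ are $(1,26,66,26,1)/120$. Thus the law of $v_i$ is pointwise at least

$$
(1-720/N)^m\,q\ge q/2.
$$

Clean increments do not depend on the accumulator. Every value in $a^*+h(G+G'+\Sigma)$ is therefore computed by a tree on $I$.

Let $x\in\mathbb Z^m$ have $\|x\|\le2\sqrt{Nm}$. Both $G$ and $x-G'$ lie in the ball of radius $8\sqrt{Nm}$. By (3), each has $\gamma$-measure at least

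$$
\tfrac12\,(\sqrt N/1024)^m(2\pi N)^{-m/2}e^{-32m}\ge e^{-41m}\ge e^{-c_0N},
$$

provided $\varepsilon\le c_0/41$. The switches are independent of $G$, so Lemma 4 gives $\gamma(G+\Sigma)>1-e^{-c_0N}$ w.h.p. On this single event, $G+\Sigma$ meets $x-G'$ for every such $x$. Equivalently, $x\in G+G'+\Sigma$. ∎

### Proof of Theorem 1

*Outer inclusion.* Every tree has $\|T(X)-S\|_\infty\le un^2$. Apply Lemma 1 and (2) with $\tau=n\ln(2n)+n$, and take a union bound over trees. With probability at least $1-e^{-n}$, all trees satisfy

$$
\|T(X)-S\|\le un^{3/2}\big(13\sqrt m+2\sqrt{2m+\tau}\big)\le Cun^2\sqrt{\ln n}.
$$

*Inner inclusion.* First let $m=\lfloor\varepsilon N\rfloor$. Reserve the columns of Lemma 5, a second base and one further batch. These occupy fewer than $n/4$ columns. Work on the event that Lemma 5 holds and that Lemma 2 holds for the further batch.

Let $o\in\mathbb F^m\cap(S+cun^2\mathcal Q)$, and put

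$$
x_0=\frac1h\Big(o-a^*-\sum_{i\notin I}X_i\Big)\in\Big(\frac{cun^2}{h}+2\sqrt{Nm}\Big)\mathcal Q .
$$

Since $un^2/h=O(N)$, small enough $c$ and $\varepsilon$ give $x_0\in(N/1280)\mathcal Q$. Take the matching $M$ that Lemma 2 provides for $x_0$, and feed it to the second base. Add a balanced sum of all still unused columns outside $I$, and call the result $R$. Then

$$
\Big\|R-\sum_{i\notin I}X_i-h\sum_{e\in M}\psi_e\Big\|_\infty=O(h\log n).
$$

The integer vector $x=[(o-a^*-R)/h]$ consequently satisfies

$$
\|x\|\le\sqrt{2Nm}+O(\sqrt m\log n)\le2\sqrt{Nm}.
$$

By Lemma 5, a tree on $I$ computes $a=a^*+hx$, and $\|a+R-o\|_\infty\le h/2$. Join the two trees at a root.

For small $c$, every $o_j$ is at least $4P$, so its neighbors in $\mathbb F$ are at least $2h$ away. Hence $\mathrm{fl}(a_j+R_j)=o_j$ in every row. The joined tree uses each column once, and so $o\in L(X)$.

For smaller $m$, append independent rows and give them the targets $\mathrm{fl}(S_j)$. The added error vector has norm at most $un^{3/2}$, which is absorbed by halving $c$. Restricting the resulting output to the original rows proves the claim. ∎

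### Proof of Proposition 2

Fix a large even integer $K$. For each power of two $Q\in[\mu n/K,\mu n]$, define the segment

$$
I_Q=\{i\le n:\ (1+1/K)Q\le\mu i\le(2-1/K)Q\}.
$$

All but $O(n/K)$ indices lie in a segment. We sum from left to right, except that we reorder and pair columns within segments.

With probability tending to one, all exact prefix sums equal $\mu i+o(n)$, uniformly over rows and indices. The total rounding error is at most $un^2=o(n)$. Throughout segment $I_Q$, the accumulator therefore stays in $[Q,2Q)$. Its spacing there is $h_Q=2Qu$, which divides $b$.

Give column $i\in I_Q$ the type $\lfloor KY_i/h_Q\rfloor\bmod K$, which is uniform in $(\mathbb Z/K)^m$. Pair columns of type $\tau$ in the first half of the segment with columns of type $(K/2+1)\mathbf 1-\tau$ in the second half. The expected number left unpaired is $O(\sqrt{nK^m})=o(n)$.

In every row, the $Y$-sum of a pair, divided by $h_Q$, has fractional part in $[\frac12+\frac1K,\frac12+\frac3K)$. Its computed sum differs from that $Y$-sum by $O(u)=o(h_Q)$. Feeding the pair thus contributes an error of at least $(\frac12-\frac4K)h_Q$, or $(\frac12-\frac4K)uQ$ per column. Every other addition loses at most $un$. With probability tending to one, the error in every row is therefore at least

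$$
\frac u2\sum_{i\le n}2^{\lfloor\log_2\mu i\rfloor}-O(un^2/K).
$$

For $s=\alpha2^k$ with $1\le\alpha<2$,

$$
\int_0^s2^{\lfloor\log_2x\rfloor}\,dx=4^k\big(\alpha-\tfrac23\big)\ge\frac{s^2}3,
$$

because $(\alpha-1)(\alpha-2)\le0$. The sum above is thus at least $\mu n^2/3$, and the error is at least $(\frac16-O(1/K))\mu un^2$. Finally, $B_j^{\rm fix}=(1+o(1))\mu un^2$, and $K$ is arbitrary. ∎
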